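# Critical Rosenzweig–Porter statistics at the mobility edge in the tails of Erdős–Rényi graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adjacency matrix of Erdős–Rényi graphs with mean degree $d=b\log N$, $0<b<1/(4\log 2-2)$, near the energy $\lambda_{\rm loc}$ at which Mott's criterion predicts a localization transition. We compute a coupling constant $\gamma_N(\lambda)$, the product of the density of states and the tunnelling amplitude between vertices of large degree. When it has a finite limit, we prove that the local eigenvalue statistics and the largest eigenvector components converge jointly to those of the critical Rosenzweig–Porter ensemble. The result holds for energies outside a set of measure $N^{-c}$ and, when the limiting coupling is positive, for sizes $N$ that are not within a bounded factor of a power of $d$. The limits interpolate between Poisson and GOE statistics. The crossover has width $1/\log N$, and it lies below $\lambda_{\rm loc}$ by an explicit amount of order $1/\log\log N$.

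## I. Introduction

Metals and Anderson insulators [1] can be told apart by their spectra. In a metal the levels repel as in the Gaussian orthogonal ensemble (GOE), while in an insulator they form a Poisson process. At the mobility edge a third kind of statistics may appear [2]. Identifying it requires much finer information than identifying either phase.

Erdős–Rényi (ER) graphs with mean degree of order $\log N$ are a natural setting for this question. Alt, Ducatez and Knowles showed that their spectrum has tails generated by vertices of large degree, with $N^{\tau(\lambda)+o(1)}$ eigenvalues near the energy $\lambda$ [3,4]. They proved Poisson statistics for the extreme eigenvalues [5], and localization of all eigenvectors where $\tau<1/24$ [6]. Universality in the bulk is studied in [8].

Tarzia [7] compared the tails with the Rosenzweig–Porter (RP) ensemble [9,10] and predicted a mobility edge at the energy $\lambda_{\rm loc}$ where $\tau=1/2$. He noted that this criterion has corrections of order $1/\log\log N$, and asked for the critical properties of the transition. His simulations suggested a window of width $(\log N)^{-1/\nu_{\rm loc}}$ with $\nu_{\rm loc}\approx1$, and Wigner–Dyson statistics at the critical point.

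In this paper we determine the scaling limit of the transition, apart from the exceptional energies and sizes mentioned in the abstract. The comparison with the RP ensemble turns out to be exact, and $\nu_{\rm loc}=1$. The window is, however, displaced from $\lambda_{\rm loc}$ by much more than its width, and within $O(1/\log N)$ of $\lambda_{\rm loc}$ the statistics is Poisson. The GOE appears as a limit at the lower end of the window. We do not treat energies far below the window.

The critical RP ensemble was studied in the unitary case in [11]. Above its critical point, GOE statistics and delocalization were proved in [12,13]; see [14] for recent work. In these models the potentials are continuous and independent of the hopping. In the graph, both are functions of the same discrete data, and the variance of the hopping is dominated by rare pairs of nearby vertices.

We extract independent continuous potentials from the graph, prove a central limit theorem for the hopping, and remove nonresonant vertices scale by scale. The first step owes the idea of gaining anticoncentration from distant vertices to [6]. The second uses polynomial approximation of resolvents [16] and the relation between Chebyshev polynomials and paths [17]. The third is in the spirit of Levitov's renormalization scheme [15].

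Section II defines the model, Sec. III recalls known results, and Sec. IV states ours. Sections V–VII develop the three tools, and Sec. VIII combines them. Section IX contains concluding remarks.

## II. The model

Each pair of $N$ vertices is joined independently with probability $d/N$, where $d=b\log N$. Let $H$ be the adjacency matrix divided by $\sqrt d$, let $\bar H=H-\mathbb EH$, and put $P(k)=e^{-d}d^k/k!$.

For $\lambda>2$ let $\alpha=\alpha(\lambda)>2$ solve $\lambda=\Lambda(\alpha):=\alpha/\sqrt{\alpha-1}$, and set
$$m=(\alpha-1)^{-1/2},\qquad Z=\frac{\alpha-2}{2(\alpha-1)},\qquad \tau=1-b(\alpha\log\alpha-\alpha+1).$$
Then $\lambda=m+1/m=\alpha m$ and $\alpha'=1/(Zm)$. The semicircle averages of $(\lambda-x)^{-1}$ and $(\lambda-x)^{-2}$ are $m$ and $1/(\alpha-2)$.

We fix $0<b<1/(4\log2-2)$, so that $\tau(\lambda_{\rm loc})=1/2$ has a solution $\lambda_{\rm loc}>2$. We write
$$\alpha_*=\alpha(\lambda_{\rm loc}),\qquad r=\Big\lceil\frac{\log N}{\log d}\Big\rceil,\qquad I_N=\{\lambda:|\lambda-\lambda_{\rm loc}|\le(\log\log N)^{-1/2}\}.$$
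Note that $r=o(d)$ and $C^r=N^{o(1)}$. A sequence of sizes is *generic* if $d^{r}/N\to\infty$ and $d^{r-1}/N\to0$. This holds, for instance, if $\log N/\log d$ stays away from the integers.

The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and ${\rm tr}=N^{-1}{\rm Tr}$. Matrices with different index sets are compared after extension by zero. We write $\mathcal N$ for a standard normal variable, $\mathsf n_v$ for the centred normal density of variance $v$, and ${\rm d}_W$ for the Wasserstein-1 distance. "Whp" means with probability $1-o(1)$.

## III. The semilocalized phase

We use two results of [4].

**(K1)** [4, Sec. 3.2] We have $\|\bar H\|\le C$ with probability $1-O(N^{-10})$. Fix $\alpha_0>2$ and write $\alpha_x=\deg(x)/d$. Whp there are unit vectors $\mathbf v(x)$, indexed by the vertices with $\alpha_x\ge\alpha_0$, which have disjoint supports and satisfy $\mathbf v(x)_x\ge c$, such that
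$$\bar H\le\sum_x\Lambda(\alpha_x)\mathbf v(x)\mathbf v(x)^T+\Lambda(\alpha_0)\Pi+o(1).$$
Here $\Pi$ projects on their orthogonal complement.

**(K2)** [4, Thm. 4.2] Whp the number of eigenvalues of $H$ in every interval of length $d^{-2}$, inside a fixed compact subset of $(-2,2)\setminus\{0\}$, agrees with the semicircle law up to a factor $1+o(1)$.

By (K1), whp all eigenvalues of $H$ except the largest are $O(1)$, and the largest is $\sqrt d+O(d^{-1/2})$. Chernoff's bound, applied to successive spheres, shows that whp every ball of radius $s$ has at most $Cd^s$ vertices.

We also use the estimates of Wegner and Minami, and spectral averaging [18].

**(K3)** Let $M={\rm diag}(v)+T$ be $k\times k$, with $T$ symmetric and fixed, and with the $v_x$ independent with densities at most $\varrho$. An interval $I$ contains at most $Ck\varrho|I|$ eigenvalues on average. It contains two with probability at most $C(k\varrho|I|)^2$. Moreover $\mathbb E\|(M-i)^{-1}\mathbf e_x\|^2\le\pi\varrho$.

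For a fixed matrix $h$, splitting $h^Th$ into its diagonal and off-diagonal parts therefore gives
$$\mathbb E\|h(M-i)^{-1}\|^2\le\|(h^Th)^{\rm off}\|+\pi\varrho\|h\|_2^2 .\tag{1}$$
We combine this with $\|hM^{-1}\|\le(1+\|M^{-1}\|)\|h(M-i)^{-1}\|$.

Finally, symmetric matrices satisfy
$$\|f(X)-f(Y)\|_2\le{\rm Lip}(f)\|X-Y\|_2.\tag{2}$$

## IV. The critical window

For a vector $\psi$, let $\psi^\downarrow$ list the numbers $\psi(x)^2$ in decreasing order. Such sequences carry the supremum norm, and point processes marked by them carry the vague topology.

Let ${\rm RP}_k(\gamma)$ be the symmetric $k\times k$ matrix with independent entries, uniform on $[-k/2,k/2]$ on the diagonal and distributed as $\gamma\mathcal N$ off it.

**Theorem 1.** *For every $\gamma\ge0$, the process $\sum_j\delta_{(\lambda_j,\psi_j^\downarrow)}$ of eigenvalues and normalized eigenvectors of ${\rm RP}_k(\gamma)$ converges in law as $k\to\infty$. The limit $\Xi_\gamma$ is continuous in $\gamma$, and each of its marks sums to one.*

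*The process $\Xi_0$ is Poisson with unit intensity and marks $(1,0,\dots)$. As $\gamma\to\infty$, $\Xi_\gamma$ converges to the GOE bulk process of unit intensity with marks $(0,0,\dots)$.*

For the graph, define the density of states, the tunnelling amplitude and the coupling by
$$\rho_N(\lambda)=d\,\alpha'\sum_kP(k)\,\mathsf n_{\alpha m^4}(\alpha d-k-\mu),\qquad \mu=\frac{\alpha}{(\alpha-1)(\alpha-2)},$$
$$t_N(\lambda)=\frac{\alpha\sqrt{\alpha-2}}{2}\,\frac{m^r}{\sqrt N},\qquad \gamma_N(\lambda)=N\rho_N(\lambda)\,t_N(\lambda).$$
A similar sum of Gaussians describes the extreme eigenvalues in [5].

**Theorem 2.** *There are $c>0$ and deterministic sets $\mathcal B_N$ of Lebesgue measure $O(N^{-c})$ with the following property. Let $E_N\in I_N\setminus\mathcal B_N$, and suppose that $\gamma_N(E_N)\to\gamma\in[0,\infty)$ along a sequence of sizes. If $\gamma>0$, suppose that the sequence is generic. Then the eigenvalues and normalized eigenvectors of $H$ satisfy*
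$$\sum_j\delta_{\left(N\rho_N(E_N)(\lambda_j-E_N),\ \psi_j^\downarrow/Z(E_N)\right)}\ \Longrightarrow\ \Xi_\gamma .$$

To locate the window, apply Stirling's formula. Uniformly on $I_N$,
$$\gamma_N(\lambda)=(1+o(1))\,\Theta(\alpha(\lambda)d)\,\sqrt d\,N^{\tau(\lambda)-1/2}m(\lambda)^r .$$
Here $\Theta$ is the positive $1$-periodic function
$$\Theta(u)=\alpha'\sqrt{\frac{\alpha(\alpha-2)}{8\pi}}\sum_{k\in\mathbb Z}\alpha^{u-k}\,\mathsf n_{\alpha m^4}(u-k-\mu),$$
with the parameters evaluated at $\lambda_{\rm loc}$. Define $\lambda_c=\lambda_c(N)$ by $\sqrt d\,N^{\tau-1/2}m^r=1$. Taking logarithms and using $r=o(\log N)$ gives the following.

**Corollary 3.** *Write $\tau_*'=\tau'(\lambda_{\rm loc})$. Then*
$$\lambda_{\rm loc}-\lambda_c=(1+o(1))\,\frac{\log(\alpha_*-1)}{2|\tau_*'|\log\log N}.$$

*(i) Let $E_N=\lambda_c+(x+o(1))/\log N\notin\mathcal B_N$. Along generic sizes with $\alpha(E_N)d\to u$ modulo $1$, the limit is $\Xi_\gamma$ with $\gamma=\Theta(u)e^{-|\tau_*'|x}$.*

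*(ii) If $E_N\in I_N\setminus\mathcal B_N$ and $(E_N-\lambda_c)\log N\to+\infty$, the limit is $\Xi_0$. This includes nonexceptional energies $\lambda_{\rm loc}+O(1/\log N)$.*

By Theorem 1, the limit in (i) passes from GOE to Poisson statistics as $x$ goes from $-\infty$ to $+\infty$. At finite $x$, an eigenvector is shared among a random number of centres of order one.

## V. Decimation of nonresonant sites

Let $(\Omega,\pi)$ be a probability space carrying symmetric kernels $K,\mathcal E$ and a function $\sigma$, all depending on $n$. Take $2n$ independent sites $(\xi_x,v_x)$ with law $\pi\otimes{\rm Unif}[-n,n]$. We call $\xi_x$ the *type* and $v_x$ the *potential*. Set
$$M_{xx}=v_x+\sigma(\xi_x),\qquad M_{xy}=(K+\mathcal E)(\xi_x,\xi_y).\tag{3}$$
Regarding kernels as operators on $L^2(\pi)$, assume for some $A\ge1$:

- **(A1)** $\sup_\xi\int|K(\xi,\cdot)|^{1.99}d\pi\le A$ and $\|K\|\le1/n$.
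- **(A2)** $\|\mathcal E\|_2\le n^{-1/4}$ and $\pi(|\sigma|>n/4)\le n^{-0.96}$.
- **(A3)** For every bounded Lipschitz $\chi$, the operator with kernel $\chi(K(\xi,\xi'))-\mathbb E\chi(\gamma\mathcal N)$ has norm $o(1)$ as $n\to\infty$.

**Proposition 4.** *There are absolute constants $c,L_0>0$ such that the following holds for every integer $L\ge\max(L_0,A^{10^4})$ and all large $n$. One can construct a matrix $M_L$ on at most $3L$ of the sites, and a copy of ${\rm RP}_{2L}(\gamma)$, such that with probability at least $1-L^{-c}$*
$$\|M^{-1}-M_L^{-1}\|+\|M_L^{-1}-{\rm RP}_{2L}(\gamma)^{-1}\|\le L^{-c}.$$
*Given the eliminated sites, the surviving types are independent, with a common law at most $2\pi$.*

### A. One step

A *model at scale $L$* is a matrix of the form (3) with $k$ independent sites of law $\pi_L\otimes{\rm Unif}[-L,L]$. We require that $|k-2L|\le L^{2/3}$, that $\pi_L\le2\pi$, and that (A2) holds with $L$ in place of $n$. The kernel $K$ never changes. An event is *likely* if it has probability $1-O(L^{-c})$.

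Let $L'\in[L/4,L/2]$. Keep the sites with $|\sigma(\xi_x)|\le L/4$ and $|v_x+\sigma(\xi_x)|\le L'$, and let $F$ consist of the others. Given the sites in $F$, the kept sites are independent. Their types have law $\pi_{L'}=\pi_L(\,\cdot\mid|\sigma|\le L/4)$. Their new potentials $v_x+\sigma(\xi_x)$ are uniform on $[-L',L']$ and independent of the types. Their number is likely within $L'^{2/3}$ of $2L'$.

Write $K^\theta=K\mathbf 1_{|K|\le\theta}$. By (A1) and the Schur test, for $j\ge2$,
$$\sup_\xi\int|K^\theta|^jd\pi\le A\theta^{j-1.99},\qquad\|K^\theta\|\le\frac1n+A\theta^{-0.99},\qquad{\rm Tr}(K^\theta)^4\le A\theta^{0.01}\|K^\theta\|^2.\tag{4}$$

*The eliminated block.* Take $\theta=L^{0.98}$, and let $T^\theta$ be the off-diagonal matrix with entries $K^\theta(\xi_x,\xi_y)$. By (4), $\mathbb E\,{\rm Tr}(T^\theta)^4\le CA^3L^{3.97}$. Hence it is likely that $\|T^\theta\|\le L^{0.995}$. It is also likely that the matrix of $\mathcal E$ has norm at most $L^{0.8}$.

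Let $B$ consist of the sites that have $|\sigma|>L/4$ or are incident to an entry with $|K|>\theta$. Likely $|B|\le L^{0.06}$. The block of $M$ on $F\setminus B$ then has inverse bounded by $8/L$, and its coupling to $B$ has norm $o(L)$.

Given the types and $F$, the potentials in $F\cap B$ have densities at most $1/L$. By (K3), the Schur complement of $M_{FF}$ on $F\cap B$ likely has inverse bounded by $L^{-0.93}$. Thus $G=M_{FF}^{-1}$ satisfies
$$G=G'+G'',\qquad\|G'\|\le8/L,\qquad\|G''\|\le2L^{-0.93},\qquad{\rm rank}\,G''\le L^{0.06}.$$

*The new model.* Now take $\theta=L^{1.1}$. Likely no entry of $K$ between two sites exceeds $\theta$ in modulus. Put
$$s(\xi)=\big((K^\theta+\mathcal E)(\xi,\xi_x)\big)_{x\in F},\qquad\Gamma=\int ss^Td\pi .$$
We have $\Gamma\le2\Gamma_K+2\Gamma_{\mathcal E}$, where these are the analogous matrices for $K^\theta$ and $\mathcal E$. By (4) and (A2),
$$\mathbb E\,{\rm Tr}\,\Gamma_K\le CAL^{1.011},\qquad\mathbb E\|\Gamma_K\|_2^2\le CA^2L^{1.022},\qquad\mathbb E\,{\rm Tr}\,\Gamma_{\mathcal E}\le CL^{1/2}.$$
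So likely ${\rm Tr}\,\Gamma\le L^{1.02}$ and $\|\Gamma\|_2\le L^{0.52}$.

Define $M'$ on the kept sites by (3), using the new potentials and
$$\sigma'(\xi)=-s(\xi)^TGs(\xi),\qquad\mathcal E'(\xi,\xi')=\mathcal E(\xi,\xi')-s(\xi)^TGs(\xi').$$
Likely $M'$ is the Schur complement of $M$ on the kept sites, and
$$\int|\sigma'|\,d\pi\le\|G'\|{\rm Tr}\,\Gamma+\|G''\|_2\|\Gamma\|_2\le9L^{0.02},\qquad\|\mathcal E'-\mathcal E\|_2\le\|G\|\|\Gamma\|_2\le3L^{-0.41}.\tag{5}$$
These bounds give (A2) at scale $L'$.

*The inverses.* Let $h$ have columns $-Gs(\xi_x)$, where $x$ runs over the kept sites. Averaging over their types gives $\mathbb E\|h\|_2^2\le CL^{0.16}$ and
$$\mathbb E\|(h^Th)^{\rm off}\|_2^2\le CL^2\|G\|^4\|\Gamma\|_2^2\le CL^{-0.68}.$$
By (1) and (K3), likely $\|h\|\le L^{0.09}$ and $\|hM'^{-1}\|\le L^{-0.15}$. The block inversion formula
$$M^{-1}=G+(1+h)M'^{-1}(1+h)^T$$
then gives $\|M^{-1}-M'^{-1}\|\le L^{-0.05}$.

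Iterate from $n$ down to the final scale, stopping if the new model fails its requirements. This rule depends only on the eliminated sites, so it preserves independence. The errors, failure probabilities and losses of $\pi$-mass are geometric series. In particular $\pi_L\le2\pi$ throughout. This constructs $M_L$.

### B. The last scale

By (5), $\int|\sigma|\,d\pi\le L^{0.03}$. Add independent sites if there are fewer than $2L$. Let $u_x\in[-L,L)$ be $v_x+\sigma(\xi_x)$ reduced modulo $2L$. The $u_x$ are uniform and independent of the types.

Let $T$ be the off-diagonal matrix $K(\xi_x,\xi_y)$. Its entries converge jointly to independent copies of $\gamma\mathcal N$ as $n\to\infty$. Indeed, (A3) allows us to replace the factors of a product test function by their Gaussian means one at a time, as in the counting lemma [19]. So $M^*={\rm diag}(u)+T$, restricted to the first $2L$ sites, converges in law to ${\rm RP}_{2L}(\gamma)$. It remains to compare $M_L$ with $M^*$.

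Let $B$ now consist of the sites that belong to only one of these two matrices, or have $|\sigma|>L/4$, or have $u_x\ne v_x+\sigma(\xi_x)$. Sites of the first two kinds likely number $O(L^{2/3})$ and are chosen independently of $u$. The others have $|u_x|\ge L/2$ and number $O(L^{0.03})$ on average. Hence likely
$$\sum_{x\in B}|u_x|^{-1}\le L^{-1/4}.$$

Put $\ell=L^{0.01}$ and $\mathsf D={\rm diag}(|u_x|+\ell)$. For Gaussian $T$ we have $\mathbb E\,{\rm Tr}(\mathsf D^{-1/2}T\mathsf D^{-1/2})^4\le C\gamma^4\ell^{-1}\log^2L$. Also $\gamma\le CA$, by Fatou's lemma. For large $n$ it is therefore likely that
$$\|\mathsf D^{-1/2}T\mathsf D^{-1/2}\|\le\tfrac1{10},\qquad\max|T_{xy}|+{\rm Tr}\,\mathsf D^{-1}\le L^{0.001}.$$

Let $X$ be either $M_L$ or $M^*$. Obtain $X^\circ$ from it by deleting $\mathcal E$ and the off-diagonal entries incident to $B$. Hilbert–Schmidt bounds show that likely
$$\|\mathsf D^{-1/2}(X-X^\circ)\mathsf D^{-1/2}\|\le L^{-0.1}.$$
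Conditioning on the types and on $B$, (K3) shows that likely $\|(X^\circ)^{-1}\|\le\ell$.

A Neumann series gives $\|\mathsf D^{1/2}R\mathsf D^{1/2}\|\le2$ for $R=(X^\circ-i\ell)^{-1}$. From the identity
$$(X^\circ)^{-1}=R-i\ell R^2-\ell^2R(X^\circ)^{-1}R$$
we get $\|\mathsf D^{1/2}(X^\circ)^{-1}\mathsf D^{1/2}\|\le C\ell^2$. A second Neumann series yields $\|X^{-1}-(X^\circ)^{-1}\|\le L^{-0.05}$.

The two matrices $(X^\circ)^{-1}$ agree off $B$, and they are bounded by $L^{-1/4}$ on $B$. This proves Proposition 4. ∎

### C. Proof of Theorem 1

By (K3), the eigenvalues of ${\rm RP}_{2L}(\gamma)$ in a bounded interval are separated from each other and from zero, in probability, uniformly in $L$ and $\gamma$. Closeness of the inverses in norm therefore implies closeness of the marked processes.

Let $\pi$ be uniform on the unit sphere of $\mathbb R^j$, let $K=\gamma\sqrt j\langle\xi,\xi'\rangle$, and let $\sigma=\mathcal E=0$. If $j\to\infty$ fast enough, then (A1)–(A3) hold with $A=1+C\gamma^2$, and $M$ approximates ${\rm RP}_{2n}(\gamma)$ arbitrarily well. By Proposition 4, the marked processes of ${\rm RP}_k(\gamma)$ form a Cauchy sequence in law. They are tight by (K3), so they converge.

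The limit is within $o_L(1)$ of the process of ${\rm RP}_{2L}(\gamma)$, uniformly for $A^{10^4}\le L$. This gives continuity in $\gamma$ and shows that the marks sum to one. The case $\gamma=0$ is the Poisson limit theorem.

For $\gamma\to\infty$, take $k=2L$ closest to $(2\gamma)^{10^5}$. The argument of Sec. V B, with $\sigma=\sqrt2\gamma\mathcal N$, allows us to add the GOE diagonal. After division by $L$ the matrix is $V+\sqrt t\,{\rm GOE}$, with $V$ uniform on $[-1,1]$ and $t=4\gamma^2/k$, which is a fixed positive power of $k$ above $1/k$.

For such matrices, [12, Thm. 2.2] gives convergence of the local correlation functions at $0$ to those of the GOE. By [13, Thm. 1.2], the bulk eigenvectors have supremum norm $o(1)$ whp. ∎

## VI. The cavity equation

### A. The edge of the bulk

We shall use Chebyshev polynomials of degree about $r$. This requires knowing the edge of the bulk to precision $O(1/d)$.

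**Lemma 5.** *There is $\lambda_d=2+O(1/d)$ such that $H$ has on average at most $N^{1-c}$ eigenvalues outside $[-\lambda_d,\lambda_d]$.*

*Proof.* Let $G=(z-H)^{-1}$ with $\eta={\rm Im}\,z\ge N^{-1/1000}$, and let $\nu_z$ be the law of $g=G_{11}$. Put $S=d^{-1}\sum_{i\le k}g_i$, where $k$ is Poisson$(d)$ and the $g_i$ are independent copies of $g$. We claim that
$${\rm d}_W\big(\nu_z,\ {\rm law\ of}\ (z-S)^{-1}\big)\le N^{-1/10}.\tag{6}$$

In the Schur formula $g^{-1}=z-\sum H_{1y}G^{(1)}_{yy'}H_{y'1}$, the terms with $y\neq y'$ have total mean modulus at most $d/(\eta\sqrt N)$. Changing the edges at one vertex changes $G$ by at most $4/\eta$ in trace norm. By the Efron–Stein inequality, the empirical average of $\chi(G_{yy})$, or of $\chi(G^{(1)}_{yy})$, is within $C\,{\rm Lip}(\chi)/(\eta\sqrt N)$ of $\int\chi\,d\nu_z$ in mean. Using a partition of unity of mesh $N^{-1/8}$, both empirical laws are within $CN^{-1/8}(1+\eta^{-4})$ of $\nu_z$ in mean. Since $(z-S)^{-1}$ is $\eta^{-2}$-Lipschitz in $S$, (6) follows.

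Let $\eta_0=C_0/d$ and $\mathsf F(x)=(2+\eta_0-x\wedge\frac32)^{-1}$, where $C_0$ is a large absolute constant. For $X\ge0$, Taylor's formula gives
$$\mathbb E\,\mathsf F(X)^2\le1-\eta_0\qquad\text{if }\mathbb EX\le1+3/d\text{ and }{\rm Var}X\le4/d.\tag{7}$$

For $|z|\ge2+\eta_0$ and $\eta\ge\eta_0$ we have
$$\mathbb E|g|\le1,\qquad\mathbb E(|g|-2)_+\le e^{-d/100}.\tag{8}$$
Indeed, (8) is trivial for $\eta\ge1$. Where it holds, the bound $|g|\le d/C_0$ gives $\mathbb Ee^{|g|/10}\le1.112$. So $\bar S=d^{-1}\sum|g_i|$ exceeds $3/2$ with probability at most $e^{-d/30}$. Then (6) and (7) improve both inequalities strictly, and (8) follows by continuity in $\eta$.

Next we build an analytic approximation of $g$. Starting from $(u,\tilde g)=(0,0)$, iterate in law the map
$$(u,\tilde g)\mapsto\mathbf 1_{U\le3/2}\,\big(\mathsf F(U),\,(z-\tilde S)^{-1}\big),\qquad(U,\tilde S)=d^{-1}\sum_{i\le k}(u_i,\tilde g_i).$$
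Inductively, $\tilde g$ is analytic in $|z|>2+\eta_0$, with $|\tilde g|\le u\le2$ and $\mathbb Eu\le1$.

Fix $z$ as in (8), and couple $g_i$ with $\tilde g_i$ optimally. When $\bar S,U\le3/2$, the two new values differ by at most $\mathsf F(\bar S)\mathsf F(U)\,d^{-1}\sum|g_i-\tilde g_i|$. Apply the Mecke formula for Poisson sums, Cauchy–Schwarz, (7) and (8). One iteration changes the Wasserstein distance $\omega$ to at most $(1-\eta_0)\omega+e^{-d/200}$. After $d^3$ iterations, $|\mathbb Eg-\mathbb E\tilde g|\le N^{-2c}$ for some $c>0$.

For real $x$ with $|x|\ge\lambda_d:=2+4\eta_0$, put $\chi(z)=N^{-c(z-x)^2/\eta_0^2}$. Express $\mathbb E\,{\rm tr}\,\chi(H)$ as a contour integral of $\chi\,\mathbb Eg$ over the lines ${\rm Im}\,z=\pm\eta_0$.

The part with $|{\rm Re}\,z-x|\ge2\eta_0$ is $O(N^{-3c})$. On the rest, replace $g$ by $\tilde g$ at a cost $O(N^{-c})$, and close the rectangle. Analyticity gives $\mathbb E\,{\rm tr}\,\chi(H)\le CN^{-c}$. Polylogarithmically many such functions cover $\lambda_d\le|x|\le d$, and $\mathbb P(\|H\|>d)\le CN^{-10}$. ∎

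### B. Real energies

From now on $E$ lies in a small fixed neighbourhood of $\lambda_{\rm loc}$. Let $\varphi\ge0$ be a compactly supported Lipschitz function equal to $(E-\lambda)^{-1}$ on a fixed neighbourhood of $[-2,2]$. Let $\nu$ be the law of $g=\varphi(H)_{11}$, and let $\bar g$ be its mean.

Call a real random variable *$\beta$-smooth* if its distribution function is uniformly within $N^{-\beta}$ of that of a density $p$ with $\|p\|_\infty\le Cd$ and $\|p'\|_\infty\le Cd^2$.

**Lemma 6.** *(a) Whp the empirical law of the $\varphi(H)_{yy}$ is within $N^{-c}$ of $\nu$ in ${\rm d}_W$. Moreover $\mathbb P(g>\frac{1+m}2)\le N^{-c}$ and*
$$\bar g=m+\frac{m^5+o(1)}{(1-m^2)d}.$$

*(b) Fix $\kappa,c>0$ and let $\kappa d\le k\le d/\kappa$. Let $g_1,\dots,g_k$ be independent, with a law within $N^{-c}$ of $\nu$. Then $d^{-1}\sum g_i$ is $\beta$-smooth for some fixed $\beta>0$. The corresponding density $p_k$ satisfies, uniformly in $u$ and for every fixed $a$,*
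$$d^{-1}p_k\Big(\frac{k\bar g+u}d\Big)=\mathsf n_{km^6/d}(u)+o(1),\qquad d^{-1}p_k\Big(\frac{k\bar g+u}d\Big)\le C_ae^{-a|u|}.\tag{9}$$

*Proof.* Take $\eta$ to be a small negative power of $N$. By Lemma 5, $\mathbb E\,{\rm tr}|G(E+i\eta)-\varphi(H)|\le N^{-c}$. This transfers the concentration of the empirical law.

Form $S$ from $\nu$. Its summands are bounded, and their mean is $m+o(1)$ by the semicircle law. Chernoff's bound and (6) give a coupling in which
$$g=(E-S)^{-1}+O(N^{-c})\tag{10}$$
with probability $1-N^{-c}$.

Now expand around $\mathbb ES=\bar g$, using ${\rm Var}\,S=(m^2+o(1))/d$. We find that $\sqrt d(g-\bar g)$ converges to $m^3\mathcal N$ with all moments, and that
$$\bar g=(E-\bar g)^{-1}+(m^5+o(1))/d.$$
This proves (a).

For (b) we first show that the characteristic function satisfies
$$|\hat\nu(t)|\le1-c\min(1,t^2/d)\qquad\text{for }|t|\le N^{c}.\tag{11}$$
For $|t|\le\sqrt d$ this follows from the limit just obtained. For $\sqrt d\le|t|\le\kappa_1d$, linearizing (10) gives $|\hat\nu(t)|\le e^{-ct^2/d}+C\kappa_1$. This suffices for a small fixed $\kappa_1$.

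Suppose now that $|\hat\nu|\le1-c_1$ on $[\sqrt d,T]$, where $\kappa_1d\le T\le e^{c_1d/2}$. Condition on the number $k\in[d/2,5d/4]$ of terms in $S$. Esseen's concentration inequality [20] gives $\mathbb P(S\in I)\le Cd|I|$ for $|I|\ge1/(dT)$, with $C$ independent of $c_1$. Also, $S$ lies in an interval of length $C/d$ with probability at least $1/2$.

Within that interval, the phase $t/(E-S)$ is within $\kappa_2$ of a prescribed value modulo $2\pi$ on $O(1+t/d)$ subintervals of length $O(\kappa_2/t)$. For $\kappa_1d\le t\le\kappa_2dT$ these have total probability at most $C\kappa_2/\kappa_1$, which is below $1/4$ for a small fixed $\kappa_2$. So $|\hat\nu(t)|\le1-c\kappa_2^2$ in this range, as long as $t$ times the error in (10) is $o(1)$. The gain does not depend on $c_1$, and induction proves (11).

Let $p_k$ be the density of $d^{-1}\sum_{i\le k}g_i+N^{-2\beta}\mathcal N$, with $g_i\sim\nu$ and $\beta$ small. Fourier inversion and (11) give the bounds on $p_k$ and $p_k'$, and the first part of (9). Coupling gives $\beta$-smoothness.

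The $g_i$ are bounded with variance $O(1/d)$, so $\mathbb Ee^{\pm a\sum(g_i-\bar g)}\le C_a$. Write $p_k$ as a convolution of two halves. Using this tail bound for one half and the supremum bound for the other completes (9). ∎

### C. Smoothing along a path

The next lemma improves the resolution from $N^{-\beta}$ to $N^{-1}$.

**Lemma 7.** *Let $s_0,\dots,s_{3r}$ be independent and $\beta$-smooth, with densities $p^{(i)}$ and a small fixed $\beta$. Assume $0\le s_i\le3/2$ for $i\ge1$. Define*
$$X_{3r}=s_{3r},\qquad X_i=s_i+\frac1{d(E-X_{i+1})}.\tag{12}$$
*Then for $i\le r$ and every interval with $|I|\ge N^{-1}$,*
$$\mathbb P(X_i\in I)=\int_I\mathbb E\,p^{(i)}\Big(u-\frac1{d(E-X_{i+1})}\Big)du+O(N^{-\beta/3}|I|).$$

*Proof.* Let $j=\lfloor\beta r/2\rfloor$, and condition on all the $s_l$ except $s_i,s_{i+j},s_{i+2j},\dots$. At the unconditioned indices we have $X_l=s_l+\phi(X_{l+j})$. Here $\phi$ is a Möbius map with its pole at $E+O(1/d)$. On $[0,7/4]$, which contains $X_{l+j}$, it satisfies $\phi'\asymp\omega$ and $|\phi''|\le C\omega$, where $\omega=N^{-\beta/2+o(1)}$.

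We show by downward induction that a translate $q_l$ of $p^{(l)}$ satisfies
$$\Big|\mathbb P(X_l\in I)-\int_Iq_l\Big|\le\varepsilon_l(|I|+\ell_l)\qquad\text{for all intervals }I.$$
At the last unconditioned index, take $\varepsilon=2N^{-\beta}$ and $\ell=1$.

For the inductive step we may assume $|I|\le\omega$, by subdivision. Only values of $s_l$ in an interval of length $C\omega$ contribute, and they have probability at most $Cd\omega$. Replacing the law of $X_{l+j}$ by $q_{l+j}\mathbf 1_{[0,7/4]}$ thus costs at most $Cd\,\varepsilon_{l+j}(|I|+\omega\ell_{l+j})$.

The image of this density under $\phi$ has mass $1+O(\varepsilon_{l+j})$, support of length $O(\omega)$, and total variation $O(d^2/\omega)$ as a function. Integrating by parts, its convolution with the law of $s_l$ equals
$$p^{(l)}(u-\phi(0))+O\big(d\,\varepsilon_{l+j}+d^2\omega+d^2N^{-\beta}/\omega\big).$$
So we may take $\varepsilon_l=Cd\,\varepsilon_{l+j}+N^{-\beta/2+o(1)}$ and $\ell_l=\omega\ell_{l+j}$.

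After $O(1/\beta)$ steps we have $\varepsilon_i\le N^{-\beta/3}$ and $\ell_i\le N^{-1}$. Finally, replace $\phi(0)$ by $\phi(X_{i+j})$ and average over the conditioning. ∎

## VII. The tunnelling amplitudes

For a list $Y$ of vertices put $a_Y=d^{-1/2}\sum_{y\in Y}\mathbf e_y$. Define
$$t_0^2=\frac{m^{2r-2}}{(1-m^2)N},\qquad\text{so that}\qquad t_N=Z\alpha t_0 .$$

### A. Moments of order less than two

Let $H^0$ be any principal submatrix of $H$ on $N-o(N)$ vertices, and let $\mathcal Y$ be a set of at least $N/2$ of them. Call $y$ *good* if
$$\|\mathbf 1(|H^0|>\lambda_d)\mathbf e_y\|\le N^{-c}\qquad\text{and}\qquad|(\varphi(H^0)\mathbf 1_{\mathcal Y})_y|\le N^{1/4}.$$
For small $c$, Lemma 5 and interlacing show that whp all but $N^{1-c}$ vertices are good.

**Lemma 8.** *Fix $1\le p<2$. Whp the following holds for all such $H^0$ and $\mathcal Y$. Let $Y$ consist of at most $Cd$ distinct good vertices, and let $Y'$ consist of $k\le Cd$ independent uniform points of $\mathcal Y$. Then*
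$$\big(\mathbb E_{Y'}|\langle a_Y,\varphi(H^0)a_{Y'}\rangle|^p\big)^{1/p}\le C_p\sqrt{k/d}\;t_0 .$$

*Proof.* Let $\lambda_1\ge\sqrt d/2$ be the top eigenvalue of $H^0$, and let $T_s$ denote the Chebyshev polynomials. For $1\le s\le r$ set
$$Q(\lambda)=T_{s-1}(\lambda/\lambda_d)(1-\lambda/\lambda_1),\qquad q(\lambda)=\frac{1-Q(\lambda)/Q(E)}{E-\lambda}.$$
The polynomial $q$ has degree $s-1$. Since $r=o(d)$, we have $|\varphi-q|\le Cm^s$ on $[-\lambda_d,\lambda_d]$. On the rest of the spectrum, including $\lambda_1$, we have $|\varphi-q|\le N^{o(1)}$.

The vector $q(H^0)a_Y$ vanishes at distance $s$ or more from $Y$. Hence $u=\varphi(H^0)a_Y$ satisfies
$$\sum_{{\rm dist}(y,Y)\ge s}u(y)^2\le Cm^{2s}.$$

The mean of $\langle u,a_{Y'}\rangle$ is $O(kN^{-3/4})$. After centring, the vertices at distance at least $r-2$ contribute variance at most $C(k/d)t_0^2$. For the other vertices, use the von Bahr–Esseen inequality [20] and then Hölder's inequality on each sphere. Their contribution has $p$-th moment at most
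$$C\,\frac kd\,N^{-p/2}\sum_{s\le r-3}\big(d^{s+2}/N\big)^{1-p/2}m^{ps}\le C\,\frac kd\,t_0^p,$$
because $d^{r-1}\le N$. ∎

### B. The Gaussian limit

**Lemma 9.** *Let the sizes be generic, let $k/d\to a>0$, and let $\chi$ be bounded and Lipschitz. On uniform lists in $\{1,\dots,N\}^k$, the kernel*
$$\chi\big(\langle a_Y,\varphi(H)a_{Y'}\rangle/t_0\big)-\mathbb E\chi(a\mathcal N)$$
*has operator norm tending to zero in probability.*

*Proof.* We use repeatedly that
$$\mathbb E\langle a_Y,Xa_{Y'}\rangle^2\le CN^{-2}(\|X\|_2^2+d^2\|X\|^2).\tag{13}$$

*Step 1: removing the low degrees.* Fix a large integer $J$ and define
$$C_s=2T_s(\lambda/\lambda_d),\qquad Q_s=\sum_{0\le j<J}\Big(1-\frac jJ\Big)C_{s-2j},\qquad R=\sum_{s=r-2}^{r+J}m^{s+1}Q_s .$$
The coefficient of $C_s$ in $(E-\lambda)^{-1}$ is geometric in $s\geq1$, and equals $(1+o(1))m^{s+1}/(1-m^2)$ for $s\le2r$. Comparing coefficients gives, on $[-\lambda_d,\lambda_d]$,
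$$\varphi=q+R+O(m^r/J),\qquad q=\sum_{s\le r-3}O(m^s)\,C_s.$$

A superscript $\circ$ will denote multiplication by the indicator of this interval. Let $(\lambda_1,\psi_1)$ be the top eigenpair of $H$. By Lemma 5, whp
$$\varphi(H)=q(H)-q(\lambda_1)\psi_1\psi_1^T+R^\circ(H)+X,$$
where $\|X\|_2\le C\sqrt N\,m^r/J$ and $\|X\|\le N^{o(1)}$.

The term $q(H)$ contributes only if ${\rm dist}(Y,Y')\le r-3$, which has probability $O(d^{r-1}/N)=o(1)$. Next, $|q(\lambda_1)|\le C(m\sqrt d)^{r-3}$ and $\mathbb E|\langle a_Y,\psi_1\rangle|\le C\sqrt{d/N}$. So the second term contributes $O(t_0\sqrt{d^{r-1}/N})=o(t_0)$ in mean. By (13), $X$ contributes $O(t_0/J)$.

It remains to treat $\mathsf R=R^\circ(H)/(t_0\sqrt N)$, whose norm is at most $CJ$.

*Step 2: the variance.* We have $C_sC_{s'}=C_{s+s'}+C_{|s-s'|}$. For $s,s'=r+O(J)$, the first term oscillates on the scale $1/r\gg d^{-2}$, so ${\rm tr}\,C^\circ_{s+s'}(H)\to0$ by (K2). The semicircle average of $C_l$ tends to $2\delta_{l0}-\delta_{l2}$. Summing by parts,
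$${\rm tr}\,(Q_s^\circ Q_{s'}^\circ)(H)=\delta_{ss'}+O(1/J),\qquad{\rm tr}\,\mathsf R^2=1+O(1/J).\tag{14}$$
These hold whp and, by boundedness, in expectation.

*Step 3: the size of the entries.* Let $\Psi_s(y,y')$ be the sum of $\prod_e\bar H_e$ over the self-avoiding paths of length $s$ from $y$ to $y'$ in the complete graph. Distinct paths give orthogonal terms, so $\mathbb E\|\Psi_s\|_2^2=(1+o(1))N$.

A walk of length at most $s$ from $y$ to $y'$ is correlated with such a path only if it coincides with it. The leading coefficient of $Q_s$ is $1+o(1)$, and therefore
$$\mathbb E\,{\rm Tr}\,Q_s(\bar H)\Psi_s=(1+o(1))N.$$

Moreover $\mathbb E\|Q_s(\bar H)-Q_s^\circ(H)\|_2^2=o(N)$. On the event $\|\bar H\|\le C$, this follows from Lemma 5 and from (2), applied to a truncation of $Q_s$ with Lipschitz constant $N^{o(1)}$. The complementary event is negligible by (K1), since the maximal degree gives $\mathbb E\|Q_s(\bar H)\|^4\le N^3$. Expanding the square and using (14), we obtain
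$$\mathbb E\|Q_s^\circ(H)-\Psi_s\|_2^2\le CN/J.$$

To bound $\mathbb E\Psi_s(1,2)^4$, consider four paths whose union has $e$ edges and cycle rank $l$. Each edge must be used at least twice, so $e\le2s$. After summing over vertex labels, each shape contributes at most $d^{e-2s}N^{-1-l}$.

- If $l=0$, the paths coincide and contribute $d^{-s}/N$.
- If $l=1$, the union has two branches of some common length $j$, and $e=s+j$. There are $O(s-j+1)$ such shapes, and the total is $O(N^{-2})$.
- If $l\ge2$, suppressing the inner vertices of degree two leaves at most $3l+1$ edges. There are thus at most $(Cs)^{Cl}$ shapes, and the total is $N^{-3+o(1)}$.

Since $s\ge r-2$ and $d^r/N\to\infty$, we get $\mathbb E\Psi_s(1,2)^4=o(d^2/N^2)$. Now let $J\to\infty$ slowly. Whp
$$\mathsf R=\Psi+X',\qquad\|X'\|_2^2=o(N),\qquad\sum_{y,y'}\Psi_{yy'}^4=o(d^2).$$
We set to zero the rows of $\Psi$ whose norm exceeds $2\|\mathsf R\|$. This does not increase $\|X'\|_2$.

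*Step 4: the central limit theorem.* Take independent lists $Y_1,Y_2$ and put $u_i=\mathsf Ra_{Y_i}$. By (13), (14) and the law of large numbers, $\langle u_i,u_j\rangle\to a\delta_{ij}$. Also $\langle\mathbf 1,u_i\rangle=O(J\sqrt d)$ in probability.

Let $\bar a_i=a_{Y_i}-\mathbb Ea_{Y_i}$. Then $\|u_i-\Psi\bar a_i\|\to0$ in probability, and
$$\mathbb E\sum_y(\Psi\bar a_i)_y^4\le\frac C{dN}\sum_{y,y'}\Psi_{yy'}^4+\frac{CJ^4}N=o(d/N).$$
Hence the coordinates of $u_i$ that exceed $\kappa\sqrt{d/N}$ in modulus carry mass $o(1)$, for every $\kappa>0$.

This is Lindeberg's condition for the pair $\sqrt{N/d}\sum_{y\in Y'}(u_1(y),u_2(y))$. Given $Y_1$ and $Y_2$, the pair therefore converges to two independent copies of $a\mathcal N$.

If $\mathsf k$ denotes the kernel in the statement, it follows that
$$\|\mathsf k\|^4\le\mathbb E_{Y_1,Y_2}\big(\mathbb E_{Y'}\mathsf k(Y_1,Y')\mathsf k(Y_2,Y')\big)^2\to0.\qquad∎$$

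## VIII. From the graph to the Rosenzweig–Porter ensemble

We now prove Theorem 2. Choose small constants in the order $\delta_0\gg\epsilon\gg\delta$. The exponents $c$ and $\beta$ below may depend on $b$ and $\delta_0$, but not on $\epsilon$ or $\delta$. The notation $N^{O(\delta)}$ absorbs factors $N^{o(1)}$.

### A. Independent centres

A *hub* is a vertex of degree at least $(\alpha_*-\delta)d$. From each hub, run an independent non-backtracking random walk of $3r$ steps, stopped at a leaf. Let $U$ be the union of these walks. A vertex is *free* if it lies outside $U$ and has at most $3d/2$ neighbours outside $U$.

A walk $x_0,\dots,x_{3r}$ is a *centre* if all of the following hold:

- It is self-avoiding and meets no other walk.
- The degree $D$ of $x_0$ lies in $\mathcal D=[(\alpha_*-\delta)d,(\alpha_*+\delta_0)d]$.
- The set $Y_i$ of neighbours of $x_i$ other than $x_{i\pm1}$ consists of free vertices.
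- $d/2\le|Y_i|\le3d/2$ for $i\ge1$.

Whp the number of hubs is $(1+o(1))N\sum_{D\in\mathcal D}P(D)=N^{1/2+O(\delta)}$, and all but $N^{1/2-c}$ of them yield centres. To see this, condition on a bounded number of given vertices being hubs, and reveal their walks and the adjacent degrees. An atypical degree has probability $N^{-c}$. Each coincidence among the polylogarithmically many revealed vertices has probability $N^{-1+o(1)}$. In particular, only $N^{O(\delta)}$ pairs of walks meet or are adjacent on average. The same count shows that whp no vertex outside $U$ has three neighbours in $U$.

Let the *base* $H^0$ be obtained by deleting all the centres. Condition on the hubs, on the walks, on which walks are centres, and on $H^0$. This determines the free vertices. Every choice of free sets $Y_i$ of admissible sizes gives the same data, provided no free vertex becomes a hub. A centre has weight
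$$\prod_{i\le 3r}\Big(\frac d{N-d}\Big)^{|Y_i|}\prod_{i<3r}\frac1{|Y_i|+1}.$$
Under the product of these laws, whp no vertex is used more than twice. So the proviso holds whp.

Up to $o(1)$ in total variation, we may therefore take the centres to be independent, with each $Y_i$ a list of independent uniform free vertices. We call the entries of these lists *slots*. The law of $D$ is proportional to $(1+o(1))P(D)$ on $\mathcal D$. The matrix $\mathsf B$ with columns $a_{Y_i}$, which couples the centres to the base, has bounded norm whp by the Schur test.

### B. The base

Let $\lambda_-$ be the midpoint of $\Lambda(\alpha_*-\delta)$ and $\lambda_{\rm loc}$. We claim that whp $H^0$ has at most $N^{1/2-c}$ eigenvalues above $\lambda_-$.

Apply (K1) with $\alpha_0=(2+\alpha_*)/2$. Let $u$ be a unit vector supported on the base. Suppose it is orthogonal to the constants and to $\mathbf v(x)$ for each hub that does not yield a centre. Write $u=\sum c_x\mathbf v(x)+\Pi u$.

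Since $u$ vanishes at the hub of every centre, the sum of $c_x^2$ over those hubs is at most $C\|\Pi u\|^2$. At those hubs $\Lambda(\alpha_x)-\lambda_-\le C\delta_0$. For small $\delta_0$, (K1) then gives $\langle u,(H-\lambda_-)u\rangle<0$. The claim follows from the min-max principle.

Put
$$\tilde G(E)=(E-H^0)^{-1}\mathbf 1(H^0\le\lambda_-),\qquad\mathsf G=\varphi(H^0).$$
Both are bounded, and their difference has rank at most $N^{1-c}$. By (2), $\|\mathsf G-\varphi(H)\|_2\le N^{1/3}$. Hence Lemma 6(a) holds for the diagonal of $\tilde G$. By (13), Lemma 9 holds for $\mathsf G$.

Let $\mathcal Y$ be the set of free vertices with $\tilde G_{yy}\le1$ at the energy $(\lambda_-+\lambda_{\rm loc})/2$. Whp $|\mathcal Y|\ge N-N^{1-c}$. By monotonicity, $0\le\tilde G_{yy}(E)\le1$ for $y\in\mathcal Y$ at all larger energies.

A centre is *active* if all its slots lie in $\mathcal Y$. Condition on the inactive centres, and add them to the base to form $H^1$. By interlacing, $H^1$ still has at most $N^{1/2-c}$ eigenvalues above $\lambda_-$ whp. The active centres are independent, with slots uniform in $\mathcal Y$.

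### C. Resonant centres

Set $W=N^{-1/2+\epsilon}$ and $w=N^{-1/2+0.9\epsilon}$. Divide the energy axis into cells of length $w$, and let $E_0$ be the midpoint of the cell containing $E\in I_N$.

For an active centre put $s_i=d^{-1}\sum_{y\in Y_i}\tilde G_{yy}(E_0)$, and define $X_i$ by (12) at the energy $E_0$. Let $\mathcal A$ be the restriction of $H-E_0$ to the path, plus ${\rm diag}(s_i)$. Its block on $x_1,\dots,x_{3r}$ has a bounded inverse, and its Schur complement at $x_0$ is
$$V=X_0-E_0.$$
Thus $\|\mathcal A^{-1}\|\le C/|V|$. The centre is *resonant* if $|V|\le W$. Let $2n$ be the number of resonant centres, and put $\Delta=W/n$.

*Their number.* By Lemmas 6 and 7, given the sizes of the lists,
$$\frac{\mathbb P(|V|\le W)}{2W}=\mathbb E\,p_{D-1}\Big(E_0-\frac1{d(E_0-X_1)}\Big)+O(N^{-\beta/3}).\tag{15}$$
By (9), the first term is at most $C_ad\,e^{-a|D-\alpha d|}$. Also $(E_0-X_1)^{-1}\to m$ in probability. For $D-\alpha d$ bounded, the formula for $\bar g$ shows that the average of this term over the other sizes is
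$$\frac dm\,\mathsf n_{\alpha m^4}(\alpha d-D-\mu)+o(d).$$
On $\mathcal D$, the ratio $P(D)/P(\lfloor\alpha d\rfloor)$ is bounded both by $Ce^{C|D-\alpha d|}$ and by $N^{O(\delta)}$. Summing over $D$, we find that whp
$$\Delta^{-1}=(1+o(1))\,ZN\rho_N(E),\qquad n=N^{\epsilon+o(1)}.\tag{16}$$
For a resonant centre, $D-\alpha d$ is bounded in probability.

*Their slots.* Lemma 7 still applies after conditioning on half of each list. Consequently
$$\mathbb P(V\in I\mid\text{sizes, half of each list})\le Cd|I|\qquad\text{for }|I|\ge N^{-1}.\tag{17}$$
Let $\chi\ge0$ depend on the sizes and on the first halves of the lists, or on the second halves. Hölder's inequality with $q=1.001$, together with (15) and (17), gives
$$\mathbb E[\chi\mid\text{resonant}]\le C\max_{\rm sizes}\mathbb E[\chi^q\mid\text{sizes}]^{1/q}.\tag{18}$$

By (17), conditioning on resonance also multiplies the joint law of any two slots by at most $N^{O(\delta)}$. So if $f=\sum\zeta_ia_{Y_i}$, with possibly random coefficients $0\le\zeta_i\le1$, the Schur test gives
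$$\|\mathbb E[ff^T\mid\text{resonant}]\|\le N^{-1+O(\delta)}.$$
For independent resonant centres and any fixed symmetric $X$, it follows that
$$\mathbb E|\langle f,Xf\rangle|\le N^{-1+O(\delta)}\|X\|_1,\qquad\mathbb E\langle f,Xf'\rangle^2\le N^{-2+O(\delta)}\|X\|_2^2.\tag{19}$$

*Their potentials.* Let $i_1=\lfloor r/10\rfloor$, and define the type of a centre to be $\xi=(Y_0,\dots,Y_{i_1-1})$. Given $\xi$, the variable $V$ is a Möbius function of $X_{i_1}$, with derivative $\omega=N^{-1/10+o(1)}$ and bounded distortion.

Divide $[-W,W]$ into equal intervals $I$ of length between $1/N$ and $2/N$. By Lemma 7, $\mathbb P(V\in I\mid\xi)$ is the same for all of them, up to $O(N^{-\beta/3}|I|/\omega)$. By (17), it vanishes outside a set of types of probability $N^{-1/10+o(1)}$. The total error is thus at most $N^{-\beta/3+o(1)}W$ per centre, and $o(1)$ over all centres.

We can therefore couple the resonant centres so that whp
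$$V_x=\Delta v_x+O(1/N),\tag{20}$$
where the $v_x$ are independent, uniform on $[-n,n]$, and independent of the types.

### D. Nonresonant centres

Let $H^F$ be $H$ with the resonant centres deleted, and put $G^F=(E-H^F)^{-1}$.

For $X=H^1$ or $X=H$, let $n_X$ be the number of eigenvalues above $\lambda_-$. Whp $n_{H^1}\le N^{1/2-c}$ and $n_H\le N^{1/2+O(\delta)}$. We impose the following condition.

**(E1)** For every $u>0$, at most $N^\delta n_Xu$ of these eigenvalues lie within $u$ of $E$.

By the Hardy–Littlewood maximal inequality, (E1) fails on a set of energies of measure $O(N^{-\delta})$. It implies that $H^1$ has no eigenvalue within $2W$ of $E$.

If $X$ is a principal submatrix of $H$ containing the base, then $(E'-X)^{-1}-\tilde G(E')$ has rank at most $N^{1/2+O(\delta)}$. Hence
$$\|(E'-X)^{-1}-\tilde G(E')\|_1\le N^{1/2+O(\delta)}+\sum_{\lambda_j(X)>\lambda_-}|E'-\lambda_j(X)|^{-1}.\tag{21}$$

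We claim that, on (E1), whp $H^F$ has at most $N^{C\delta}$ eigenvalues within $c_\delta W$ of $E_0$, where $c_\delta>0$ is a small constant.

Let $E'=E_0\pm c_\delta W$. The Schur complement of $H^F-E'$ on the nonresonant active centres is $\mathcal A+\mathcal T_1+\mathcal T_2+\mathcal T_3$. Here $\mathcal A$ is block diagonal, and
$$\mathcal T_1=\mathsf B^T\tilde G(E_0)\mathsf B-{\rm diag}(s),\qquad\mathcal T_2=\mathsf B^T\big[(E'-H^1)^{-1}-\tilde G(E')\big]\mathsf B,$$
while $\|\mathcal T_3\|\le C_\delta|E'-E_0|$.

Conjugate by $|\mathcal A|^{-1/2}$. The first term becomes ${\rm sgn}\,\mathcal A$, and the last has norm at most $1/4$. By (17), conditionally on any two slots,
$$\mathbb E\,|V|^{-1}\mathbf 1_{|V|>W}\le Cd\log N,\qquad\mathbb E\,V^{-2}\mathbf 1_{|V|>W}\le Cd/W.$$
The entries of $\mathcal T_1$ involve only pairs of distinct slots, for which $\mathbb E\tilde G_{yy'}^2\le C_\delta/N$. So the conjugated $\mathcal T_1$ has mean squared Hilbert–Schmidt norm at most
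$$N^{-1}\big(N^{1/2+O(\delta)}\big)^2+N^{-1/2+O(\delta)}/W\le N^{O(\delta)}.$$

Similarly $\|\mathbb E\,\mathsf B|\mathcal A|^{-1}\mathsf B^T\|\le N^{-1/2+O(\delta)}$. By (21) and (E1), the conjugated $\mathcal T_2$ has mean trace norm at most $N^{O(\delta)}$.

Whp, each of these two matrices therefore has at most $N^{O(\delta)}$ eigenvalues of modulus above $1/4$. At both values of $E'$, the Schur complement has the same number of negative eigenvalues as $\mathcal A$, up to $N^{O(\delta)}$. Additivity of inertia proves the claim.

The matrix $H^F$ is constant on each cell. When the claimed bound holds, the next condition therefore fails on a fraction $O(N^{-\delta})$ of the cell.

**(E2)** ${\rm dist}(E,{\rm spec}\,H^F)\ge wN^{-(C+1)\delta}$.

Consider the event that (E1) fails, or that the claimed bound holds and (E2) fails. Let $\mathcal B_N$ be the set of $E\in I_N$ at which this event has probability above $N^{-\delta/2}$. By Fubini's theorem, $|\mathcal B_N|\le CN^{-\delta/2}$.

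For $E\notin\mathcal B_N$, all three properties hold whp. In (21), treat the eigenvalues within $c_\delta W$ by the claim and (E2), and the others by (E1) and interlacing with $H$. We obtain
$$\|G^F-\tilde G(E)\|_1\le N^{1/2+O(\delta)},\qquad\|G^F\|\le N^{1/2+O(\delta)}n^{-0.9},\qquad\|G^F-\mathsf G\|_2^2\le N^{1+O(\delta)}n^{-0.9}.\tag{22}$$
From now on we condition on $H^F$. The resonant centres remain independent.

### E. The effective matrix

Let $\mathsf B$ and $\mathcal A$ now refer to the resonant centres. Block inversion gives
$$(H-E)^{-1}=-G^F+\mathcal J(\mathcal A+\mathcal T)^{-1}\mathcal J^T,$$
$$\mathcal J=1+G^F\mathsf B,\qquad\mathcal T=\mathsf B^TG^F\mathsf B-{\rm diag}(s)+E_0-E.$$
By (19), (22) and the bound on pairs of slots, whp $\|\mathcal T\|\le N^{-1/2+3\epsilon}$ and $\|\mathcal J\|\le N^{\epsilon}$.

Eliminate the vertices $x_1,\dots,x_{3r}$ of each centre, on which $\mathcal A$ has a bounded inverse. The Schur complement of $\mathcal A+\mathcal T$ on the hubs is
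$${\rm diag}(V)+\Phi^T\mathcal T\Phi+O(\|\mathcal T\|^2),$$
and the associated extension matrix is $\Phi+O(\|\mathcal T\|)$. Each column of $\Phi$ is a profile along one path:
$$\zeta_0=1,\qquad\zeta_i=\frac{\zeta_{i-1}}{\sqrt d\,(E_0-X_i)}\le(4/\sqrt d)^i.$$

Redefine $\Phi$ by setting $X_{i_1}=0$ in the recursion and $\zeta_i=0$ for $i\ge i_1$. This changes it by at most $N^{-1/20+o(1)}$ in norm, and makes each column a function of the type.

Put $f(\xi)=\sum\zeta_ia_{Y_i}$. By (20), the Schur complement divided by $\Delta$ is within $N^{-1/25}$ of the matrix $M$ in (3), with
$$K=\frac{\langle f,\mathsf Gf'\rangle}\Delta,\qquad\mathcal E=\frac{\langle f,(G^F-\mathsf G)f'\rangle}\Delta,\qquad\sigma=\frac{\langle f,G^Ff\rangle-\sum\zeta_i^2(s_i+E-E_0)}\Delta.$$
By (K3), $\|M^{-1}\|$ is bounded in probability. Since $\Delta\|G^F\|\to0$,
$$\Delta(H-E)^{-1}=(\mathsf v+h)M^{-1}(\mathsf v+h)^T+o(1)$$
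in probability, where $\mathsf v=\Phi+\mathsf G\mathsf B\Phi$ and $h=(G^F-\mathsf G)\mathsf B\Phi$.

The matrix $\mathsf v$ has bounded norm. By (19) and (22), whp $\|h\|_2^2\le n^{0.11}$ and $\|(h^Th)^{\rm off}\|\le n^{-0.34}$. Then (1) gives $\|hM^{-1}\|=O(n^{-0.17})$ in probability, and so
$$\Delta(H-E)^{-1}=\mathsf vM^{-1}\mathsf v^T+o(1).\tag{23}$$

### F. Verification of (A1)–(A3)

Let $\pi$ be the law of the type of a resonant centre, conditioned on its slots being distinct and good. The excluded event has probability $N^{-c}$, so whp it concerns none of the $2n$ centres. By (16),
$$\alpha t_0/\Delta=(1+o(1))\gamma_N(E).$$

*(A1).* Split each list into halves, and apply (18) and Lemma 8 with $p=1.99q<2$. This gives
$$\sup_\xi\int|K(\xi,\cdot)|^{1.99}d\pi\le C\gamma_N(E)^{1.99}.\tag{24}$$
Moreover $\|K\|\le\Delta^{-1}\|\mathsf G\|\,\|\int ff^Td\pi\|\le N^{-1/2+O(\delta)}\le1/n$.

*(A2).* By (19) and (22), $\|\mathcal E\|_2^2\le N^{O(\delta)}n^{-0.9}$. Also
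$$\Delta\sigma=\langle f,(G^F-\tilde G(E))f\rangle+\Big[\langle f,\tilde G(E_0)f\rangle-\sum\zeta_i^2s_i\Big]+O_\delta(w).$$
The bracket involves only pairs of distinct slots. Both it and the first term have mean modulus at most $N^{-1/2+O(\delta)}$. Since $w=o(W)$, we get $\pi(|\sigma|>n/4)\le N^{O(\delta)}/n$.

*(A3).* If $\gamma=0$, this follows from (24). Otherwise, fix a small $\kappa>0$ and a large $C_1$. Discard the types with $|D-\alpha d|>C_1$; their mass is small when $C_1$ is large. Replace $f$ by $a_Y$, where $Y$ consists of the first $\lfloor(\alpha_*-\kappa)d\rfloor$ slots of $Y_0$. By (18) and Lemma 8, this changes $K$ by $O(\sqrt\kappa+d^{-1/2})$ in $L^{1.99}$.

About $\kappa d$ slots of $Y_0$ remain. So Lemmas 6 and 7 apply conditionally on $Y$, with an exponent depending on $\kappa$, and bound the probability of resonance by $C_\kappa dW$. The law of $Y$ under $\pi$, on the retained types, therefore has density at most $C(\kappa,C_1)$ with respect to the uniform law.

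A bounded change of measure preserves the conclusion of Lemma 9. Letting $N\to\infty$, and then $\kappa\to0$ and $C_1\to\infty$, proves (A3) in probability.

### G. End of the proof

Apply Proposition 4 with $L$ fixed. In (23) we may replace $M^{-1}$ by $M_L^{-1}$. The error is $O(L^{-c})+o(1)$, outside an event of probability $L^{-c}+o(1)$.

The surviving types are independent with law at most $2\pi$. We claim that their columns satisfy, in probability,
$$\langle\mathsf v_x,\mathsf v_{x'}\rangle=Z^{-1}\delta_{xx'}+o(1),\qquad\|\mathsf v_x-\mathbf e_x\|_\infty=o(1).\tag{25}$$

Indeed, $\mathsf v_x=\mathbf e_x+\mathsf Ga_{Y_0}+O(d^{-1/2})$. The off-diagonal inner products vanish by (19). In $\|\mathsf Ga_{Y_0}\|^2$, pairs of distinct slots are negligible. By (18) and the law of large numbers, the remaining terms give $\alpha\,{\rm tr}\,\mathsf G^2+o(1)$. This equals $\alpha/(\alpha-2)+o(1)$, and $1+\alpha/(\alpha-2)=1/Z$.

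For two distinct slots $y,y'$, the sum $\sum_u\mathsf G_{uy}^2\mathsf G_{uy'}^2$ has mean at most $N^{-1+O(\delta)}$. So whp every vertex $u$ has at most one slot $y$ with $|\mathsf G_{uy}|>N^{-1/5}$. Hence $\|\mathsf Ga_{Y_0}\|_\infty\le Cd^{-1/2}$, which completes (25).

By (16), (23) and (25), the inverse of $N\rho_N(E)(H-E)$ is close in norm to the image of $M_L^{-1}$ under the approximate isometry $\sqrt Z\,\mathsf v$. By (25), this map multiplies marks by $Z$, up to $o(1)$. The matrix $M_L^{-1}$ is in turn close to ${\rm RP}_{2L}(\gamma)^{-1}$.

As in Sec. V C, the marked processes are therefore close. Letting $N\to\infty$ and then $L\to\infty$ proves Theorem 2. ∎

## IX. Conclusions and perspectives

For generic sizes and nonexceptional energies, the mobility edge in the tails of critical ER graphs is described by the one-parameter family $\Xi_\gamma$. The graph enters only through the coupling $\gamma_N$. Integer degrees produce its periodic factor $\Theta$, and integer distances produce its factor $m^r$. The latter moves the transition by a quantity of order $1/\log\log N$. A finite-size scaling analysis should therefore be centred at $\lambda_c(N)$.

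Several questions remain open. We expect that the exceptional set $\mathcal B_N$ can be removed. When $N$ is comparable to a power of $d$, the number of shortest paths between two hubs no longer diverges. We expect the hopping to acquire a Poisson component at those sizes, but we have not proved it. Finally, Proposition 4 makes no reference to ER graphs, and it would be interesting to know whether its hypotheses can be verified at the localization threshold of the quantum random energy model.
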